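# On the Optimal Zero-Error Coding Efficiency of Binary Flash Memories for Any Number of Rewrites

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coding efficiency of a flash memory is the information recorded between two erasures per voltage level. For a fixed number $T$ of rewrites, long blocks of binary cells can record $\log(T+1)$ bits per cell. Efficiency peaks, however, only when $T$ is comparable to the number $N$ of cells, where this formula no longer applies. We show that the largest total for zero-error codes on $N$ binary cells is the logarithm of the largest multinomial coefficient with $T+1$ parts, up to $o(N)$ bits and uniformly in $T$. In particular, the optimum over all $T$ is $\log N-\log e+o(1)$ bits per cell. We also obtain the tradeoff with payloads of order $(\log N)/N$ to within $o(1)$. For multilevel cells we determine the optimum asymptotically to within $1.03$ bits per level, and to within $o(1)$ among codes with $o(N^2)$ messages per round. The codes are obtained by existence arguments.

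## I. Introduction

A flash memory cell can be moved cheaply in one direction only. Moving it back requires erasing its whole block, and a block survives a limited number of erasures. Rivest and Shamir [1] showed that coding lets such a memory hold several successive messages between erasures. For binary cells and a fixed number $T$ of rounds, the best total tends to $\log(T+1)$ bits per cell [1]–[3], and explicit codes approach it [4]. All logarithms are to base 2.

Ma [5] proposed two figures of merit. If $N$ cells with $K$ levels record one of $M_t$ messages in round $t$, the *payload* and the *coding efficiency* are
$$p=\frac1{NT}\sum_{t=1}^T\log M_t,\qquad c=\frac{\alpha}{NK}\sum_{t=1}^T\log M_t,$$
where $\alpha$ is a cost constant. Ma showed that the two trade off, and that $c$ is unbounded as $N$ grows. The scheme proving unboundedness lowers one cell per round and uses random binning. Each of its rounds fails with constant probability.

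This suggests a question that the capacity theorems do not reach. **How much can $N$ cells record without error when the number of rounds may grow with $N$?** The linear codes of [1], [6] record about $\frac14\log N$ bits per cell, and position modulation [7] is within a factor two of the optimum. Random binning is reliable only with a logarithmic factor of slack, which costs about $\log\log N$ bits per round. Information per level for random data is studied in [8]. To our knowledge, the constant term of the optimum has not been determined before.

The difficulty is already visible in one round. With $r$ cells left, the encoder has $r$ ways to program one of them. Nearly all of these must carry different messages, and no message may be unavailable, although the decoder does not know the previous state. If this is to hold for every state, the states that decode to each message must form an almost optimal Turán system. Even for a single Turán system, a constant factor was reached only recently [9], and then lowered to 4 [10]. In Hamming space, where every coordinate can always be flipped, asymptotically perfect coverings are known; see [11], and [12] with the works cited there.

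We answer the question for binary cells up to $o(1)$ bits per cell, for all $T$ simultaneously. With $T=N$, for example, the optimum is $\log(T+1)-\log e+o(1)$ bits per cell. For $K\ge3$ we obtain bounds that differ by less than $1.03$ bits per level for large $N$, and that agree asymptotically when every round has $o(N^2)$ messages.

Several tools come from earlier work. Our random code is a random greedy process in the tradition of [13], [14]. Its algebraic part uses a power of a parabola, a set with many more differences than sums (compare [15]). Concatenation with a perfect code is as in [11]. Repairing failures in a reserved part adapts the covering recursions of [9], [16], [17]. The passage from one cell per round to several uses a theorem and a construction from [12].

Section II states the coding theorems, and Section III proves the upper bounds. Section IV constructs a random code that misses few messages. Section V removes the errors and proves the lower bounds. Section VI derives the tradeoff, and Section VII concludes.

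## II. Coding Theorem

All cells start at level $K-1$, and levels can only decrease. In round $t$ the encoder sees the current state and one of $M_t\ge1$ messages. The decoder sees $t$ and the new state. Codes are *zero-error*: decoding must succeed for every sequence of messages.

Let $B(N,T)$ be the maximum of $\sum_t\log M_t$ over $T$-round codes on $N$ binary cells. Let $B_K(N)$ be the maximum for $K$-level cells with $T$ unrestricted. A binary cell is *live* until it is programmed, and we identify a binary state with its set of live cells.

Let $\Lambda$ be the piecewise linear function on $[0,\infty)$ that interpolates $\Lambda(j)=\log j!$ at the integers. It is convex. Put
$$u=\frac N{T+1},\qquad W(N,T)=N!\,2^{-(T+1)\Lambda(u)}.$$
Thus $W=N!/(R_0!\cdots R_T!)$, where the $R_t\in\{\lfloor u\rfloor,\lceil u\rceil\}$ sum to $N$. This is the largest multinomial coefficient with $T+1$ parts.

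**Theorem II.1.** *As $N\to\infty$, uniformly in $T\ge1$,*
$$B(N,T)=\log W(N,T)+o(N).$$
*In particular, $B_2(N)=N(\log N-\log e+o(1))$.*

**Theorem II.2.** *As $N\to\infty$, uniformly in $K\ge2$,*
$$\log N-\log e-o(1)\le\frac{B_K(N)}{(K-1)N}\le\log N-\Big(1-\frac1{\sqrt2}\Big)\log e+o(1).$$
*The lower bound is achieved with all $M_t\le N$. It is optimal up to $o(1)$ among codes with $\max_tM_t=o(N^2)$.*

By Stirling's formula,
$$\frac{\log W}{N}=\log(T+1)-g(u)+O\Big(\frac{\log N}N\Big),\qquad g(u)=\frac{\Lambda(u)}u-\log\frac ue,\tag{1}$$
and $g(u)\to0$ as $u\to\infty$. We write $[n]=\{1,\dots,n\}$ and $(r)_j=r(r-1)\cdots(r-j+1)$.

## III. Upper Bound

We evaluate the counting argument of [1]. Put $a=\lfloor u\rfloor$, $d=15(a+1)$, and
$$\ell(j)=\log a!+(j-a)\log(a+1).$$
The affine function $\ell$ satisfies $\ell(u)=\Lambda(u)$. By convexity, $\ell(j)\le\log j!$ for all integers $j\ge0$.

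**Lemma III.1.** *For $0\le j\le r$, we have $\sum_{i\le j}\binom ri\le(r+d)_j\,2^{-\ell(j)}$.*

*Proof.* By Vandermonde's identity the sum is at most $\binom{r+j}j$. For $j\le d$ this is at most $(r+d)_j/j!$, which suffices. For $j>d$, use $(r)_j\ge(r/e)^j$ and $j!\ge(j/e)^j$ to get
$$\binom{r+j}j\le\frac{(2r)^j}{j!}\le(r)_j\Big(\frac{2e^2}j\Big)^j\le(r)_j(a+1)^{-j}.$$
Finally, $\ell(j)\le j\log(a+1)$. ∎

**Theorem III.2.** *Uniformly in $T$, $B(N,T)\le\log W+O(\sqrt N\log N)$.*

*Proof.* Different message sequences give different state sequences. There are $(T+1)^N\le(N+1)^TW$ state sequences, which settles the case $T\le\sqrt N$.

Otherwise $d=O(\sqrt N)$. In each round choose a message that programs the most cells, say $j_t$, and let $r_t$ cells remain live. The $M_t$ messages lead to distinct states, so $M_t\le\sum_{i\le j_t}\binom{r_{t-1}}i$. Lemma III.1 gives
$$\prod_tM_t\le\frac{(N+d)!}{(r_T+d)!}\,2^{-\sum_t\ell(j_t)}\le\frac{(N+d)!}{d!}\,2^{-\ell(r_T)-\sum_t\ell(j_t)}=\binom{N+d}dW.$$
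The last step uses $r_T+\sum_tj_t=N$ and the fact that $\ell$ is affine. ∎

**Theorem III.3.** *For a code on $K$-level cells, put $A=\min\{\sqrt{\max_tM_t},\,(N+2)/\sqrt2\}$. Then*
$$\sum_t\log M_t\le(K-1)\big(\log(N+1)!+A\log e\big).$$

*Proof.* Charge $\log\max\{i+1,A\}$ for each level lost by cell $i\in[N]$. We claim that in every round some message costs at least $\log M_t$. Assume $M_t\ge2$, and let $j$ be the largest total number of levels that a message consumes.

If $j=1$, some message lowers a cell with index at least $M_t-1$, and the claim holds. If $j\ge2$, some message costs at least $j\log A$, which suffices when $A^2\ge M_t$. In the remaining case $A=(N+2)/\sqrt2$. Then $M_t\le\binom{N+j}j\le A^j$, because $\binom{N+2}2\le A^2$ and $(N+i)/i\le A$ for $i\ge3$.

The total charge is at most $(K-1)\log\prod_i\max\{i+1,A\}$. This product is at most $(N+1)!\,A^{\lfloor A\rfloor}/\lfloor A\rfloor!\le(N+1)!\,e^A$. ∎

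This proves all the upper bounds of Section II.

## IV. A Random Code That Misses Few Messages

From now on a *decoder* is any map $\varphi$ from the states of a set of binary cells to a set of messages. A state $x$ *reaches* a message if programming one live cell of $x$ can produce a state with that value of $\varphi$. Otherwise $x$ *misses* the message. In a *$\rho$-random* state, the cells are live independently with probability $\rho$.

We construct a decoder with about as many messages as there are live cells, such that a $\rho$-random state misses few of them. The cells are divided into bins, and the bins are arranged in queues. Each bin serves messages that the earlier bins in its queue failed to serve. The decoder does not know which bin was programmed, but it can identify the other bins of the queue. It picks a message that would be acceptable for almost every possible programmed bin.

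Fix $0<\rho<1$, integers $n>m\ge2$ and $h\ge1$, and a prime $q>n$. Let $U=\mathbb F_q^h$, with coordinatewise multiplication. The *bins* are the pairs $\beta=(j,a)\in[n]\times U$, and $j$ is the *group* of the bin. Each bin has $b\ge q$ cells, numbered $1,\dots,b$. In this section $b\to\infty$ with all other parameters fixed.

The *profile* $z$ of a state lists the number of programmed cells in each bin, modulo $q$. Programming a cell of $\beta$ adds the unit vector $e_\beta$ to it. Let $v_j=(1,j,\dots,j^{m-1})\in\mathbb F_q^m$ for $0\le j\le n$. Any $m$ of these vectors form a basis. Define
$$P_j(z)=\sum_az_{j,a}\,a,\qquad H_j(z)=P_j(z)^2-\sum_az_{j,a}\,a^2,\qquad\sigma(z)=\sum_{j=1}^nH_j(z)v_j\in U^m.$$
Adding $e_{(j,a)}$ adds $a$ to $P_j$, leaves the other $P_l$ unchanged, and gives
$$\sigma(z+e_{(j,a)})=\sigma(z)+2aP_j(z)v_j.\tag{2}$$
Call $z$ *regular* if every $P_j(z)$ is invertible in $U$.

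A *route* $f=(f_1,\dots,f_m)$ is a sequence of distinct groups. Given a regular $z$, an element $\mu\in U$ and a route $f$, there are unique $\delta_i\in U$ with
$$\sigma(z)+\sum_i\delta_iv_{f_i}=\mu v_0.$$
The *queue* of $(z,\mu,f)$ is the sequence of bins $\big(f_i,\ \delta_i/(2P_{f_i}(z))\big)$, $i\in[m]$. All coefficients of $v_0$ in the basis $(v_{f_i})$ are nonzero. Hence, as $\mu$ varies, the $i$th bin of the queue runs once through group $f_i$. Let $\Gamma(z,\mu)$ be the set of bins that occur in these queues for some $f$.

A *role* $\lambda$ is a route with one position, say $i$, left blank. There are $\nu=m(n)_{m-1}$ roles. For any profile $w$, the equation
$$\sigma(w)+\sum_{l\ne i}\delta_lv_{f_l}=\mu v_0\tag{3}$$
determines the $\delta_l$ and $\mu=\mu(w,\lambda)$. For regular $w$, call the bin $\big(f_l,\ \delta_l/(2P_{f_l}(w))\big)$ the *partner* in position $l$. Let $\Pi(w)$ be the set of partners over all roles.

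A bin $\beta$ is *free* for $\lambda$ if its group does not occur in $\lambda$. Filling the blank with that group gives a route $\lambda\beta$. Equation (2) and uniqueness give the following consistency property.

> **(C)** Let $\beta$ be free, and let $w$ and $w-e_\beta$ be regular. The queue of $(w-e_\beta,\mu,\lambda\beta)$ has $\beta$ in the blank position if and only if $\mu=\mu(w,\lambda)$. In that case its other bins are the partners of $(w,\lambda)$.

For regular $w$, let $D(w,\lambda)$ consist of the free bins $\beta$ such that

- $w-e_\beta$ is regular and $\beta\notin\Pi(w)$;
- $\beta\notin\Gamma(w-e_{\beta'},\mu(w,\lambda))$ for every free $\beta'\ne\beta$ with $w-e_{\beta'}$ regular.

For other $w$, put $D(w,\lambda)=\emptyset$. The purpose of the quadratic function $H_j$ is to make the second condition hold for most bins.

**Lemma IV.1.** *Fix $\lambda$. Choose a profile $w$ and a free bin $\beta$ uniformly and independently. Then*
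$$\mathbb P(\beta\notin D(w,\lambda))\le\zeta:=C_{m,n}\big(h/q+(2/3)^h\big),$$
*where $C_{m,n}$ depends only on $m$ and $n$.*

*Proof.* The $h$ coordinate functions on $U$ and their squares are linearly independent. So all the $P_j(w)$ and $H_j(w)$ are independent and uniform, and $\sigma(w)$ is uniform. Each of $w$ and $w-e_\beta$ fails to be regular with probability at most $nh/q$.

Let $F'$ be the set of groups in $\lambda$. Put $\mu=\mu(w,\lambda)$ and $\Delta=\mu v_0-\sigma(w)$. By (3), $\Delta$ is a uniformly random $U$-combination of the $v_l$ with $l\in F'$.

For an $m$-set $F$ of groups and $j\in F$, let $\Delta_{F,j}$ be the coefficient of $v_j$ when $\Delta$ is written in the basis indexed by $F$. It is zero if $F\setminus\{j\}=F'$. Otherwise it is uniform in $U$, since some $v_l$ with $l\in F'$ lies outside the span of the vectors indexed by $F\setminus\{j\}$. Except with probability $O_{m,n}(h/q)$, the profile $w$ is regular and all coefficients of this second kind are invertible. Fix such a $w$.

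Fix a group $j\notin F'$, an $m$-set $F$, and $l\in F$. Let $\beta'=(j,a)$ vary subject to $\tau=P_j(w)-a$ being invertible. By (2),
$$\mu v_0-\sigma(w-e_{\beta'})=\Delta+2a\tau v_j.$$
Consider the bin of group $l$ in the queue of $(w-e_{\beta'},\mu,f)$, where $f$ is any ordering of $F$. There are three cases.

- If $l\ne j$, this bin depends only on $a(P_j(w)-a)$. Each coordinate of this expression takes $(q+1)/2$ values.
- If $l=j$ and $F\setminus\{j\}=F'$, the bin is $\beta'$ itself.
- Otherwise its index is $P_j(w)-\tau+\Delta_{F,j}/(2\tau)$. In each coordinate this is invariant under the involution $\tau\mapsto-\Delta_{F,j}/(2\tau)$ of $\mathbb F_q^*$, which has at most two fixed points. So each coordinate takes at most $(q+1)/2$ values.

The second condition defining $D$ therefore excludes $O_{m,n}\big(((q+1)/2)^h\big)$ bins. Also $|\Pi(w)|\le m\nu$. There are at least $q^h$ free bins, and $(q+1)/(2q)\le2/3$. ∎

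We now define the decoder. Its messages are the pairs $(\mu,\gamma)\in U\times[Q]$, where $Q=\lceil\rho nb\rceil$.

Number the roles modulo $\nu$. The *role of a state* with regular profile $w$ is the sum, modulo $\nu$, of the indices in $[b]$ of its live cells in bins outside $\Pi(w)$.

Let $\beta$ be the $i$th bin in the queue of $(z,\mu,f)$, and let $\lambda$ be $f$ with position $i$ blanked. Call position $i$ *active* if $\beta\in D(z+e_\beta,\lambda)$. In that case, for a state $x$ with profile $z$, let $Y_i(x,\mu,f)$ be the set of states with role $\lambda$ obtained from $x$ by programming one cell of $\beta$. For an inactive position put $Y_i=\emptyset$.

Define positive constants $\theta_i=\theta_i(z,\mu,f)$ by $\theta_0=1/(n)_m$ and
$$\theta_i=\begin{cases}\theta_{i-1}\exp\big(-1/(\nu n\theta_{i-1})\big)&\text{if position $i$ is active,}\\ \theta_{i-1}&\text{otherwise.}\end{cases}\tag{4}$$

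For every $x$ with regular profile, we construct random lists $L_0(x,\mu,f)\supseteq\dots\supseteq L_m(x,\mu,f)$ of elements of $[Q]$ that have not yet been served. They will satisfy the following invariance.

> **(I)** Among states with a given profile, $L_i(x,\mu,f)$ does not depend on the contents of the bins in positions $i+1,\dots,m$ of the queue.

*Stage 0.* For each regular $z$, each message $(\mu,\gamma)$, and each possible content of the bins outside $\Gamma(z,\mu)$, draw an independent uniform route. Put $\gamma$ in $L_0(x,\mu,f)$ if the draw corresponding to $(x,\mu,\gamma)$ is $f$. These lists partition $[Q]$ as $f$ varies, and they satisfy (I).

*Stage $i$, for $i=1,\dots,m$.* Consider a state $y$ with regular profile $w$ whose role $\lambda$ is blank in position $i$. Write $\mu=\mu(w,\lambda)$. For $\beta\in D(w,\lambda)$, let $y^\beta$ be a state with profile $w-e_\beta$ that differs from $y$ only in $\beta$, and in at most $q$ cells. Put
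$$A(y)=\bigcap_{\beta\in D(w,\lambda)}L_{i-1}(y^\beta,\mu,\lambda\beta),\qquad\Theta=\prod_{\beta\in D(w,\lambda)}\theta_{i-1}(w-e_\beta,\mu,\lambda\beta),$$
where an empty intersection is $[Q]$.

Place two such states in one *class* if they have the same profile and role and differ only in partners in positions after $i$. By (C) and (I), $A(y)$ does not depend on the choice of the $y^\beta$ and is constant on each class.

Independently, each class picks at most one element of $A(y)$, each element having probability $1/\max\{|A(y)|,\Theta Q\}$. If it picks $\gamma$, set $\varphi=(\mu,\gamma)$ on the class. Obtain $L_i(x,\mu,f)$ from $L_{i-1}(x,\mu,f)$ by deleting everything picked by the classes of states in $Y_i(x,\mu,f)$. Changing the contents of later partners, with the profile fixed, changes neither roles nor classes. So (I) is preserved.

After stage $m$, give $\varphi$ arbitrary values wherever it is undefined.

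To analyze the lists, call a sequence of states, indexed by $b$, *typical* if each residue class modulo $\nu$ in each bin contains $\rho b/\nu+o(b)$ live cells. A *query* is a tuple $(x,\mu,f,\gamma)$ in which $x$ is typical and has regular profile. Queries are *separated* if they correspond to pairwise different draws of stage 0.

**Lemma IV.2.** *Fix $0\le i\le m$ and $k\ge1$. For any separated queries $(x_s,\mu_s,f_s,\gamma_s)$, $s\in[k]$, with profiles $z_s$,*
$$\mathbb P\big(\gamma_s\in L_i(x_s,\mu_s,f_s)\text{ for all }s\big)=\prod_s\theta_i(z_s,\mu_s,f_s)+o(1).$$

*Proof.* We use induction on $i$, for all $k$ together. The case $i=0$ is immediate. Since the statement covers every sequence of queries, its error is uniform over the choices made below.

Consider one query $(x,\mu,f,\gamma)$ whose position $i$ is active, with bin $\beta$. Write $Y=Y_i(x,\mu,f)$ and $\theta=\theta_{i-1}(z,\mu,f)$. The states in $Y$ share $w$, $\lambda$ and $\Theta$, and lie in distinct classes. Since $\beta\notin\Pi(w)$, they correspond to the live cells in one residue class of $\beta$. Hence $|Y|/Q\to1/(\nu n)$.

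For fixed $y\in Y$, the queries $(y^{\beta'},\mu,\lambda\beta',\gamma')$ with $\beta'\in D(w,\lambda)$ and $\gamma'\in[Q]$ are separated, because any two differ in their profile or in $\gamma'$. By induction, the first two moments of $|A(y)|/Q$ are $\Theta+o(1)$ and $\Theta^2+o(1)$. Thus
$$|A(y)|/Q-\Theta\to0\quad\text{in }L^2.\tag{5}$$

Write the indicator of $\gamma\in A(y)$ as $IJ_y$. Here $I$ indicates that $\gamma\in L_{i-1}(x,\mu,f)$, and $J_y$ indicates the conditions for the bins $\beta'\ne\beta$. Distinct $y,y'\in Y$ differ in $\beta$, and $\beta\notin\Gamma(w-e_{\beta'},\mu)$ by the definition of $D$. So the queries defining $J_y$ and $J_{y'}$ are jointly separated. By induction,
$$\frac1{|Y|}\sum_{y\in Y}J_y-\frac\Theta\theta\to0\quad\text{in }L^2.\tag{6}$$

Given the earlier stages, the class of $y$ picks $\gamma$ with probability $\pi_y=IJ_y/\max\{|A(y)|,\Theta Q\}=O(1/b)$. By (5), replacing each denominator by $\Theta Q$ changes $\sum_y\pi_y$ by $o(1)$ in expectation. Then (6) gives
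$$\sum_{y\in Y}\pi_y-\frac I{\nu n\theta}\to0\quad\text{in probability}.\tag{7}$$

Now take all $k$ queries. Each active query forbids $O(b)$ picks, where a pick is a pair consisting of a class and a value $\gamma$. We claim that two queries forbid at most one common pick. If they have one in common, they share $\gamma$, $w$, $\lambda$ and $\mu$. If their $i$th bins coincide, their states have the same profile and agree outside their common queue, contrary to separation. If their $i$th bins are $\beta\ne\beta'$, the first query determines the class except for the content of $\beta$, and the second determines that content. This proves the claim.

Classes pick independently. So, given the earlier stages, the probability of avoiding all forbidden picks is $\exp(-S+O(1/b))$, where $S$ is the total of the sums $\sum_y\pi_y$ over the active queries. Multiply by the indicator that all $k$ queries survived stage $i-1$, and take expectations. The lemma follows from (7), the induction hypothesis and (4). ∎

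**Theorem IV.3.** *For every $\rho\in(0,1]$ and $\eta>0$, there is a decoder on some number $n_0$ of cells, with at least $\rho n_0$ messages, for which a $\rho$-random state misses fewer than $\eta n_0$ messages in expectation.*

*Proof.* For $\rho=1$, take one cell and one message. Otherwise use the construction above. It has $n_0=nq^hb$ cells and $q^hQ\in[\rho n_0,n_0]$ messages. As $b\to\infty$, the profile of a $\rho$-random state tends to the uniform distribution. With probability tending to one the state is typical, with deviations at most $b^{2/3}$.

A state $x$ with regular profile misses $(\mu,\gamma)$ only if $\gamma\in L_m(x,\mu,f)$ for some $f$. By Lemma IV.2, for typical $x$ the expected fraction of missed messages is at most $o(1)$ plus the average of $\theta_m/\theta_0$ over $\mu$ and $f$.

Put $\kappa=1/(\nu n\theta_0)=(n-m+1)/(mn)\le1/m$. An active position replaces $\omega=\theta_{i-1}/\theta_0$ by
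$$\omega e^{-\kappa/\omega}\le\omega-\kappa+\kappa^2/(2\omega).$$
Either $\omega$ falls below $\sqrt\kappa$ at some point, or every active position lowers it by at least $\kappa-\kappa^{3/2}/2$. In both cases, with $t$ active positions,
$$\theta_m/\theta_0\le1-t\kappa+\sqrt\kappa.$$
For an irregular profile set $t=0$, so that the right side still bounds the missed fraction.

For regular $z$, the choice of $\mu$ is equivalent to the choice of the $i$th bin of the queue. Lemma IV.1 therefore shows that the average of $t$ over $z$, $\mu$ and $f$ is at least $m(1-\zeta)$. The expected missed fraction is thus at most
$$m^{-1/2}+m/n+\zeta+o(1).$$
This is below $\eta$ if $m,n,h,q,b$ are chosen large, in that order. Some outcome of the random construction does at least as well as the average. ∎

## V. Achievable Lower Bound Without Errors

We now allow a write to program exactly $R$ cells, and define reaching and missing accordingly. A state is *$R$-complete* if it misses no message. Merging messages preserves completeness and never increases the number missed. Unused cells can be ignored.

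**Lemma V.1.** *Let $R=1$. From $k$ copies of a decoder $\varphi$ with $M$ messages one obtains a decoder with $kM$ messages, for which the number of messages missed is the sum of the numbers missed in the copies.*

*Proof.* Output $\big(\sum_jj|y_j|\bmod k,\ \sum_j\varphi(y_j)\bmod M\big)$. Given the old state, the first entry determines which copy must be programmed. The second determines the message required there. ∎

**Lemma V.2.** *Let $s\ge2$ and $E\ge1$. Suppose two disjoint sets of cells carry decoders with $sM$ and $s^2E$ messages. Then their union carries a decoder with $(s-1)M$ messages with the following property. If $x_1$ misses at most $E$ messages and $x_2$ is $R$-complete, then $(x_1,x_2)$ is $R$-complete.*

*Proof.* Write the two outputs on $(y_1,y_2)$ as $(a,\tau_1)\in[M]\times\mathbb Z_s$ and $(\tau_2,i)\in\mathbb Z_s\times[sE]$. The new messages are the pairs in $[M]\times(\mathbb Z_s\setminus\{0\})$.

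If $\tau_1+\tau_2\ne0$, output $(a,\tau_1+\tau_2)$. Otherwise list, in a fixed order, the new messages $(a',\tau)$ such that $y_1$ misses some old message with first entry $a'$. Output the $i$th entry of the list, or an arbitrary message if there is none.

The list for $x_1$ has at most $sE$ entries. A message outside it is reached by writing in the first set. Its $i$th entry is reached by writing $(-\tau_1(x_1),i)$ in the second set. ∎

**Lemma V.3.** *Let $G\ge8$ be an integer, and suppose $\rho n\ge84M+2G^2$. There is a decoder on $n$ cells with $M$ messages for which a $\rho$-random state is 1-complete, except with probability at most $(G+1)e^{-G}$.*

*Proof.* We prove the bound $Ge^{-G}+\sum_{G<i\le M}e^{-i}$ by induction on $M$. A decoder with one message misses it only when none of its cells is live. For $M\le G$, apply Lemma V.1 to $M$ such decoders on $\lceil G/\rho\rceil$ cells each.

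For $M>G$, apply it to $2M$ such decoders on $\lceil20/\rho\rceil$ cells each. This uses at most $42M/\rho$ cells. More than $E=\lfloor M/8\rfloor$ messages are missed with probability at most $4^Me^{-20M/8}\le e^{-M}$. The induction hypothesis applies to the remaining cells with $4E\le M/2$ messages. Combine the two decoders by Lemma V.2 with $s=2$. ∎

Call a probability *negligible* if it is $\exp(-\Omega(N^{1/3}))$. Constants may depend on fixed parameters, but not on $\rho$.

Fix $R$ and $\xi>0$, and let $\rho\ge N^{-1/4}$. Divide a set of at least $\xi N$ cells into $R$ nearly equal parts. Apply Lemma V.3 to each part with $G=\lceil N^{1/3}\rceil$, and output the $R$ values together. For large $N$ this gives a decoder with
$$\lfloor\rho\xi N/(100R)\rfloor^R\tag{8}$$
messages, for which a $\rho$-random state is $R$-complete except with negligible probability.

To obtain the sharp number of messages for $R\ge2$ we use one outside result, stated here in terms of cosets.

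> **Fact** ([12, Theorem 1.5]). Fix $R\ge1$. There are lengths $k\to\infty$ and linear codes $\mathcal C\le\mathbb F_2^k$ with $(1+o(1))k^R/R!$ cosets, such that a fraction $1-o(1)$ of the cosets contain a word of weight exactly $R$.

**Theorem V.4.** *Fix $R\ge1$ and $0<\epsilon<1/2$. For large $N$ and every $\rho\in[\epsilon,1]$, there is a decoder on $N$ cells with at least $(1-\epsilon)(\rho N)^R/R!$ messages, for which a $\rho$-random state is $R$-complete except with negligible probability.*

*Proof.* We first reduce the theorem to the following statement.

> **(∗)** For every fixed $\eta>0$, large $N$, and $\rho\in[\epsilon,1]$, some decoder on $N$ cells has at least $(\rho N)^R/R!-\eta N^R$ messages, of which a $\rho$-random state misses at most $\eta N^R$ except with negligible probability.

Choose $\xi$ and $1/s$ small in terms of $\epsilon$ and $R$, and then choose $\eta$ much smaller. Apply (∗) to $\lfloor(1-\xi)N\rfloor$ cells, and merge a few messages so that their number is a multiple of $s$. On the other cells, (8) supplies at least $s^2\lceil\eta N^R\rceil$ messages. Lemma V.2 then gives the theorem. Since $\eta$ is arbitrary, it is enough to prove (∗) with $O_R(\eta)$ in place of $\eta$.

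Let $R=1$. For a fixed decoder with $n_0$ cells and $M$ messages, consider the two conditions that $M>(\rho-\eta)n_0$ and that the expected number missed is below $\eta n_0$. Both are open in $\rho$. By Theorem IV.3 and compactness, finitely many decoders serve all $\rho\in[\epsilon,1]$. Combine $\lfloor N/n_0\rfloor$ copies of the appropriate one by Lemma V.1. By Hoeffding's inequality, more than $2\eta N$ messages are missed with probability $e^{-\Omega(N)}$. This proves (∗), and hence the theorem, for $R=1$.

Let $R\ge2$. We follow the construction in [12, Section 3]. Fix a code $\mathcal C\le\mathbb F_2^k$ from the Fact with both error terms below $\eta$. Take $k$ disjoint parts of $\lfloor N/k\rfloor$ cells. By the case $R=1$ and merging, each part has a decoder $\varphi$ with values in $\mathbb Z_M$, where
$$(1-\eta)\rho N/k\le M\le\rho N/k,\qquad M\equiv1\pmod{k!},$$
and all parts are 1-complete except with negligible probability. Output the coset of $(|y_j|\bmod2)_{j\in[k]}$ modulo $\mathcal C$, together with
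$$\sum_jj^i\varphi(y_j)\in\mathbb Z_M,\qquad0\le i<R.$$
All but a fraction $\eta$ of the cosets can be obtained by programming one cell in each of $R$ suitable parts. The Vandermonde matrix of these parts is invertible modulo $M$, so the $R$ sums can be set arbitrarily at the same time. There are at least $(1-\eta)^{R+1}(\rho N)^R/R!$ messages, and at most $\eta(1+\eta)N^R$ are missed. This proves (∗). ∎

A sequence of messages may still steer the memory into a state that is not complete. The next proof shows that this cannot happen often.

**Theorem V.5.** *Uniformly in $T$, $B(N,T)\ge\log W(N,T)-o(N)$.*

*Proof.* **Step 1: $u\le u_0$, for a fixed integer $u_0$.** If $T\ge N$, use only $N-1$ rounds, which does not change $W$. So we may assume $1\le u\le u_0$. Take $R_0,\dots,R_T$ as in Section II. Fix $0<\epsilon<1/2$, put $J=\lceil N^{3/4}\rceil$, and define
$$M(r,R)=\begin{cases}\lfloor(1-\epsilon)r^R/R!\rfloor,&\epsilon N\le r\le N,\\ \lfloor r/(100R)\rfloor^R,&J\le r<\epsilon N.\end{cases}$$
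This is nondecreasing in $r$.

For $R\le u_0$, take a decoder $\varphi_{r,R}$ with message set $[M(r,R)]$ from Theorem V.4 or (8), with $\rho=r/N$. Call a state with $r\ge J$ live cells *bad* if, for some $R\le u_0$, it is not $R$-complete for $\varphi_{r,R}$. A $\rho$-random state has exactly $r$ live cells with probability at least $1/(N+1)$. So the fraction of bad states of each size is negligible.

For each $r$, compose the decoders $\varphi_{r,R}$ with an independent uniform permutation of the cells. On any fixed maximal chain of states, the events of being bad are now independent. The chain contains at least $J$ bad states with probability at most
$$\big(Ne^{-\Omega(N^{1/3})}\big)^J=e^{-\Omega(N^{13/12})}<1/N!.$$
There are $N!$ maximal chains. We can therefore fix the permutations so that *every* chain contains fewer than $J$ bad states.

Put $r_t=N-J-(R_1+\dots+R_{t-1})$. If $r_t<J$, round $t$ is idle and $M_t=1$. Otherwise let $M_t=M(r_t,R_t)$. The encoder first programs single cells until the state is not bad. If $r$ cells are then live, it writes the message using $\varphi_{r,R_t}$ by programming $R_t$ more. The decoder recovers $r=|y|+R_t$ from the new state $y$ and applies $\varphi_{r,R_t}$.

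All the states visited lie on one chain, so fewer than $J$ cells in total are spent on leaving bad states. Hence $r\ge r_t$ at every write, and the code has zero error.

In a non-idle round, $\log M_t$ falls short of $\log(r_t^{R_t}/R_t!)$ by $O(\epsilon)+o(1)$ if $r_t\ge\epsilon N$. It falls short by $O_{u_0}(1)$ in each of the at most $\epsilon N$ other non-idle rounds. Over the non-idle rounds,
$$\prod_tr_t^{R_t}\ge\prod_t(r_t)_{R_t}\ge\frac{(N-J)!}{J!}\ge\frac{N!}{N^{2J}}.$$
Thus $\sum_t\log M_t\ge\log W-O_{u_0}(\epsilon N)-o(N)$. Since $\epsilon$ is arbitrary, this completes Step 1.

**Step 2: large $u$.** Given $\epsilon>0$, choose an integer $u_0$ such that $g\le\epsilon$ on $[u_0,\infty)$. By Step 1 we may assume $u>u_0$. Divide the cells into parts of sizes between $u_0(T+1)$ and $2u_0(T+1)$, and use a separate code in each part. If $T$ exceeds a constant $T_0(\epsilon)$, then Step 1 and (1) give at least $\log(T+1)-2\epsilon$ bits per cell in every part. Since $W\le(T+1)^N$, we obtain $B\ge\log W-2\epsilon N$.

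For $T\le T_0$, classical random binning suffices. In a round that programs $R_t$ of $r$ live cells, use a uniformly random decoder with $\max\{1,\lfloor\binom r{R_t}/(2N)\rfloor\}$ messages. Some state misses some message with probability at most $4^Ne^{-2N}<1$. Hence $B\ge\log W-T\log(4N)$. ∎

Theorems III.2 and V.5 prove Theorem II.1. The optimum over all $T$ needs only $u=1$, and so does not use the Fact.

For the lower bound in Theorem II.2, run the binary code with $u=1$ on each of the $K-1$ pairs of adjacent levels in turn. The first write of each run begins by lowering every cell to the upper level of the new pair. All $M_t$ are at most $N$, and the total is $(K-1)(\log N!-o(N))$.

## VI. The Tradeoff Between Coding Efficiency and Payload

**Theorem VI.1.** *Fix $u>0$. Among zero-error codes on $N$ binary cells with payload at least $u(\log N)/N$, the largest coding efficiency is*
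$$c=\frac\alpha2\Big(\log N-\log e-\frac{\Lambda(u)}u+o(1)\Big).$$

*Proof.* The function $\Lambda(u)/u$ is continuous and nondecreasing. For large $N$, every code records at most $N\log N$ bits, so the payload constraint forces $T\le N/u$. Theorem II.1 then gives the upper bound. For $u'>u$, an optimal code with $T=\lfloor N/u'\rfloor$ has payload $(u'+o(1))(\log N)/N$. Letting $u'$ decrease to $u$ gives the lower bound. ∎

Up to $o(1)$, raising the payload costs no efficiency until it reaches $(\log N)/N$. Beyond that point the limiting curve has a corner at every integer $u$, where an asymptotically optimal code programs $u$ cells in almost every round. The table lists the loss relative to $\log N$, and the gap $g(u)$ to the fixed-$T$ formula $\log(T+1)$, both in bits per cell.

| Cells per round $u$ | 1 | 2 | 3 | 4 | 8 |
|---|---|---|---|---|---|
| $\log N-2c/\alpha$ | 1.443 | 1.943 | 2.304 | 2.589 | 3.355 |
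| $g(u)$ | 1.443 | 0.943 | 0.719 | 0.589 | 0.355 |

By (1), the fixed-$T$ formula is accurate to $o(1)$ bits per cell exactly when $T=o(N)$.

## VII. Conclusion

We have determined, up to $o(N)$ bits and for every number of rounds, how much $N$ binary cells can record without error between two erasures. The upper bound also holds for a decoder that is told the previous state, so this side information is worth only $o(1)$ bits per cell.

Two problems remain open. Our codes need very long blocks, and we give no efficient encoder or decoder. For $K\ge3$ and unrestricted message sets, the bounds of Theorem II.2 differ by $(\log e)/\sqrt2\approx1.02$ bits per level.

## References

[1] R. L. Rivest and A. Shamir, "How to reuse a 'write-once' memory," *Information and Control*, vol. 55, 1982.

[2] C. Heegard, "On the capacity of permanent memory," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[3] F.-W. Fu and A. J. Han Vinck, "On the capacity of generalized write-once memory with state transitions described by an arbitrary directed acyclic graph," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

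[4] A. Shpilka, "Capacity achieving multiwrite WOM codes," arXiv:1209.1128.

[5] X. Ma, "On coding efficiency for flash memories," arXiv:1202.0798.

[6] G. D. Cohen, P. Godlewski, and F. Merkx, "Linear binary code for write-once memories," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[7] Y. Wu and A. Jiang, "Position modulation code for rewriting write-once memories," arXiv:1001.0167.

[8] F. Zhang and H. D. Pfister, "Modulation codes for flash memory based on load-balancing theory," arXiv:0910.2005.

[9] O. Pikhurko, "Constructions of Turán systems that are tight up to a multiplicative constant," *Adv. Math.*, vol. 464, 2025.

[10] J. Gao, P. Kuang, O. Pikhurko, and Y. Wang, "An improved bound on the minimum size of Turán $(r+1,r)$-systems," arXiv:2608.23967.

[11] G. A. Kabatiansky and V. I. Panchenko, "Unit sphere packings and coverings of the Hamming space," *Problemy Peredachi Informatsii*, vol. 24, 1988.

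[12] M. Liu, "The minimum density of binary covering codes," arXiv:2612.45940.

[13] V. Rödl, "On a packing and covering problem," *European J. Combin.*, vol. 6, 1985.

[14] J. Spencer, "Asymptotic packing via a branching process," *Random Structures and Algorithms*, vol. 7, 1995.

[15] I. Z. Ruzsa, "Many differences, few sums," *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.*, vol. 51, 2008.

[16] J. N. Cooper, R. B. Ellis, and A. B. Kahng, "Asymmetric binary covering codes," *J. Combin. Theory Ser. A*, vol. 100, 2002.

[17] M. Krivelevich, B. Sudakov, and V. H. Vu, "Covering codes with improved density," *IEEE Trans. Inf. Theory*, vol. 49, 2003.
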